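\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{cor}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Catalan Functions on a Ring: Sharp Convergence Rates for Open- and Closed-Loop Equilibria, Uniformly in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque and Ichiba proved that, for a fixed horizon and a fixed index, the open-loop Riccati solution of the linear-quadratic game on a directed ring of $N$ players converges to the corresponding Catalan function. We compute the error exactly. It is geometric in $N$ for a fixed horizon, and its supremum over all indices and horizons is asymptotic to a constant times $N^{-3/2}$. For $N$ above a threshold independent of the horizon, we prove the same rates for the closed-loop Riccati system, whose worst-case error is asymptotically twice as large. In both cases the equilibrium controls converge in mean square uniformly in time, while the states converge in mean square only at times $o(N)$. We also show that the ring and the chain form a worst pair for the local approximation of open-loop feedbacks on diagonally dominant networks.
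\end{abstract}

\bigskip

{\bf Keywords:} Catalan functions, periodic directed chain, closed-loop Nash equilibrium, horizon-uniform convergence rate

\section{Introduction}

The Catalan numbers $C_n=\frac1{n+1}\binom{2n}{n}\sim 4^nn^{-3/2}/\sqrt\pi$ give the Taylor coefficients of a square root and of its reciprocal:
\begin{equation}\label{eq:cat}
\sqrt{1-z}=1-\sum_{n\ge1}\frac{2C_{n-1}}{4^n}z^n,\qquad
\frac1{\sqrt{1-z}}=\sum_{n\ge0}\frac{(n+1)C_n}{4^n}z^n .
\end{equation}
We show that both series govern the finite-size effects in the directed chain game of Feng, Fouque and Ichiba \cite{FFI21}. The first determines how fast the game on a ring approaches the game on the infinite chain. The second determines how the closed-loop and open-loop equilibria on the ring differ.

In this game player $i$ controls $\dd X^i_t=\alpha^i_t\,\dd t+\sigma\,\dd W^i_t$ and minimizes
\[
\frac12\,\mathbb E\Big[\int_0^T\big((\alpha_t^i)^2+\varepsilon(X_t^{i+1}-X_t^i)^2\big)\dd t+c\,(X_T^{i+1}-X_T^i)^2\Big],
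\]
where $\varepsilon,\sigma>0$ and $c\ge0$. The $W^i$ are independent Brownian motions. The initial states are i.i.d., centered, of finite variance $v$, and independent of the noise. The index $i$ runs over $\mathbb N_0$ on the \emph{chain} and over $\mathbb Z/N\mathbb Z$ on the \emph{ring}.

Put $\eta^0=1$, $\eta^1=-1$ and $\eta^i=0$ otherwise. On the chain the equilibrium of \cite{FFI21} is $\alpha^i_t=-\sum_j\varphi^j_tX^{i+j}_t$, where the \emph{Catalan functions} $\varphi^i$ solve
\begin{equation}\label{eq:inf}
\dot\varphi^i_t=\sum_{j=0}^i\varphi^j_t\varphi^{i-j}_t-\varepsilon\eta^i,\qquad\varphi^i_T=c\eta^i,\qquad i\in\mathbb N_0 .
\end{equation}
The open-loop equilibrium on the ring has the same form, with coefficients given by
\begin{equation}\label{eq:open}
\dot\phi^i_t=\sum_{j=0}^{N-1}\phi^j_t\phi^{i-j}_t-\varepsilon\eta^i,\qquad\phi^i_T=c\eta^i,\qquad i\in\mathbb Z/N\mathbb Z .
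\end{equation}

On the chain, open- and closed-loop play lead to the same feedback \cite[Section 2.3]{FFI21}. On the ring, the reactions to a deviation travel around the network and return to the deviating player, so a different system arises. The Hessian $\Pi_t$ of the closed-loop value function of player $0$ satisfies
\begin{equation}\label{eq:closed}
\begin{gathered}
\dot\Pi^{hk}_t=\sum_{j=0}^{N-1}\big(\psi_t^{h-j}\Pi_t^{jk}+\psi_t^{k-j}\Pi_t^{hj}\big)-\psi^h_t\psi^k_t-\varepsilon\eta^h\eta^k,\\
\Pi_T^{hk}=c\eta^h\eta^k,\qquad \psi^k_t:=\Pi^{0k}_t,\qquad h,k\in\mathbb Z/N\mathbb Z ;
\end{gathered}
\end{equation}
see \cite[equation (2.9)]{CR24}. Whenever \eqref{eq:closed} has a solution on $[0,T]$, the usual verification argument shows that the feedbacks $-\sum_j\psi^j_tx^{i+j}$ form a closed-loop Nash equilibrium.

In \cite{FFI24}, Feng, Fouque and Ichiba proved that $\phi^j\to\varphi^j$ uniformly on $[0,T]$ for fixed $j$ and $T$, and that the convolutions in \eqref{eq:open} converge. They give no rate and do not consider \eqref{eq:closed}. Our aim is to find the size of the error for all indices and horizons at once, for both systems.

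The solutions depend on $t$ and $T$ only through $\tau:=T-t$. Multiplying time by $\sqrt\varepsilon$ and dividing the unknowns by $\sqrt\varepsilon$ replaces $(\varepsilon,c)$ by $(1,c/\sqrt\varepsilon)$. \emph{We therefore take $\varepsilon=1$, and we assume $N\ge4$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ depend only on $c$. In particular they do not depend on $N$, $j$, $t$ or $T$.}

For $\tau>0$ and $k\in\mathbb N_0$, define $\xi_k>0$, $\rho_k$ and $m_k$ by
\begin{equation}\label{eq:xi}
\tau\xi_k+\arctan(c\xi_k)=(k+\tfrac12)\pi,\qquad\rho_k=1+\xi_k^2,\qquad m_k=\frac2{\tau+c/(1+c^2\xi_k^2)} .
\end{equation}
For $0\le x\le1$ set $\Theta(0,x)=0$ and
\[
\Theta(y,x)=\frac2y\sum_{k\ge0}\frac{\omega_ke^{-x\omega_k}}{e^{\omega_k}-1},\qquad\omega_k=\frac{\pi^2(k+\frac12)^2}{y^2},\qquad y>0 .
\]
Our main results are the next three propositions.

\begin{prop}[Open loop]\label{prop:open}
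Let $0\le j<N$.

{\rm(a)} For $\tau>0$,
\begin{equation}\label{eq:exact}
\varphi^j_t-\phi^j_t=\sum_{k\ge0}\frac{m_k\xi_k^2\,\rho_k^{-j-1}}{\rho_k^N-1}>0 .
\end{equation}
For fixed $\tau>0$ this is asymptotic to $m_0\xi_0^2\rho_0^{-N-j-1}$ as $N\to\infty$, uniformly in $j$.

{\rm(b)} For all $\tau\ge0$,
\begin{equation}\label{eq:theta}
\varphi^j_t-\phi^j_t=N^{-3/2}\,\Theta\Big(\frac\tau{\sqrt N},\frac jN\Big)+O(N^{-2}).
\end{equation}

{\rm(c)} We have $\sum_{i<N}|\varphi^i_t-\phi^i_t|=\sum_{n\ge N}|\varphi^n_t|\le KN^{-1/2}$. As $\tau\to\infty$ this sum tends to $NC_{N-1}4^{1-N}\sim(\pi N)^{-1/2}$. Moreover,
\[
\sum_{i=0}^{N-1}\phi^i_t\phi_t^{j-i}-\sum_{i=0}^j\varphi^i_t\varphi_t^{j-i}=O(N^{-2}),\qquad
\sum_{i=j+1}^{N-1}\phi^i_t\phi_t^{N+j-i}=O(N^{-3/2}).
\]
\end{prop}

\begin{prop}[Closed loop]\label{prop:closed}
There is $N_0$, depending only on $c$, such that \eqref{eq:closed} has a unique solution for every $N\ge N_0$ and every $T>0$. It has the following properties.

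{\rm(a)} Put $b_0=1$ and $b_j=(j+1)C_j/(2\cdot4^j)$ for $j\ge1$. For all $\tau\ge0$ and $0\le j<N$,
\begin{equation}\label{eq:gap}
\phi^j_t-\psi^j_t=b_j\,(\varphi^0_t-\phi^0_t)+O(N^{-2}\log N),\qquad\sum_{i<N}|\phi^i_t-\psi^i_t|\le\frac KN .
\end{equation}

{\rm(b)} For fixed $\tau>0$,
\[
\lim_{N\to\infty}\max_{0\le j<N}|\varphi^j_t-\psi^j_t|^{1/N}=\frac1{\rho_0},\qquad
\lim_{N\to\infty}\frac{\varphi^0_t-\psi^0_t}{\varphi^0_t-\phi^0_t}=2 .
\]
\end{prop}

\begin{prop}[Worst case]\label{prop:sharp}
The constant $\Theta^*:=\sup_{y>0}\Theta(y,0)$ lies between $\zeta(3/2)/(2\sqrt\pi)$ and $\zeta(3/2)/\sqrt\pi$, and for $N\ge N_0$,
\begin{align*}
\sup_{0\le t\le T<\infty}\ \max_{0\le j<N}|\varphi^j_t-\phi^j_t|&=\Theta^*N^{-3/2}+O(N^{-2}),\\
\sup_{0\le t\le T<\infty}\ \max_{0\le j<N}|\varphi^j_t-\psi^j_t|&=2\,\Theta^*N^{-3/2}+O(N^{-2}\log N).
\end{align*}
\end{prop}

Corollary \ref{cor:nash} transfers these estimates to the equilibrium processes, coupled through the same noises and initial states. The mean square error of the control is $O(N^{-3/2})$ at all times, and that of the state is $\sigma^2t/N+O(N^{-1/2})$. In the Appendix we show that the tail of the Catalan functions in Proposition \ref{prop:open}(c) gives the best possible locality bound for open-loop feedbacks on general diagonally dominant networks.

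Several other works treat large network games. Lacker and Soret \cite{LS} find closed-loop equilibria and their limits on undirected transitive graphs, for a fixed horizon and no running state cost. Neuman and Tuschmann \cite{NT} obtain exponential decay of correlations and local convergence of equilibria on sparse graphs. Cirant and Redaelli \cite{CR26} prove exponential locality of open-loop equilibria independently of $T$, under a smallness condition on the coupling. By Proposition \ref{prop:sharp}, no horizon-uniform exponential rate holds for the feedbacks considered here.

The closest work on \eqref{eq:closed} is \cite{CR24}. For sparse interactions it gives estimates uniform in $N$ on short horizons, and long-time results for $N=\infty$ under a ``strong gathering'' condition. Its authors note that their generating function method has no clear adaptation to finite $N$. Redaelli \cite{Red} proves horizon-uniform convergence of linear-quadratic Nash systems under mean-field-like scaling and strong displacement monotonicity. The ring has neither property, since each player has one neighbour and the costs are unchanged by a common translation of the states. Open- and closed-loop equilibria with weak interactions are compared on a fixed horizon in \cite{CJR}. Another comparison, which we know only from its mention in \cite{Red}, is \cite{Q}.

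Our proofs start from the Fourier representations of $\varphi$ and $\phi$ in \cite{FFI24}. We estimate their difference by the classical contour formula for the trapezoidal rule \cite{TW}, on the contour of Flajolet and Odlyzko \cite{FO}. For \eqref{eq:closed} we use generating functions, as \cite{CR24} does for $N=\infty$, and a continuity argument that closes for large $N$, in the spirit of \cite{CR24,Red}. The new step is to extend the \emph{finite} system holomorphically to a domain that stays at distance $1/N$ from the branch point in \eqref{eq:cat}. On that domain the whole closed-loop effect is a quadrature error; see \eqref{eq:r}.

\section{Contour integrals and Riccati equations}

Write $\lambda=\lambda(z)=1-z$, let $\mu=\mu(z)$ be its principal square root, and set
\[
\Delta=\{1\}\cup\{z\ne1:\ |z|\le2,\ |\arg\lambda|\le2\pi/3\},
\]
\[
\Delta_N^*=\{z\in\Delta:\ |\lambda|\ge1/N\},\qquad\Delta_N=\Delta^*_N\cup\{1\}.
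\]
On $\Delta$ we have $\operatorname{Re}\mu\ge|\mu|/2$ and $|\mu|\le\sqrt3$. Let $\mathbb U_N$ be the set of $N$-th roots of unity. The origin and the points of $\mathbb U_N\setminus\{1\}$ are interior to $\Delta_N^*$.

For a compact set $\Omega$, let $\mathcal A(\Omega)$ be the space of functions that are continuous on $\Omega$ and holomorphic in its interior. We write $[z^n]H$ for the $n$-th Taylor coefficient of $H$ at $0$, and
\[
\av H=\frac1N\sum_{z\in\mathbb U_N}H(z),\qquad Q[H]=\av H-H(0).
\]
Note that $Q$ vanishes on constants and on $\lambda$.

\begin{prop}\label{prop:quad}
Let $p\in\{-1,0,1,2\}$ and $H\in\mathcal A(\Delta_N)$. Suppose that $H(1)=0$ and $|H|\le M|\mu|^p$ on $\Delta_N^*$. Then, with an absolute constant $K$,
\[
\big|\av{z^{-j}H}-[z^j]H\big|+\big|[z^N]H\big|\le KMN^{-1-p/2},\qquad0\le j<N .
\]
\end{prop}

\begin{proof}
Let $\Gamma$ be the boundary of $\Delta^*_N$. Since $H(1)=0$ and $1/(z^N-1)=-1+O(z^N)$ near $0$, the residue theorem gives
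\[
\av{z^{-j}H}-[z^j]H=\frac1{2\pi\sqrt{-1}}\int_\Gamma\frac{H(z)\,\dd z}{z^{j+1}(z^N-1)},\qquad
[z^N]H=\frac1{2\pi\sqrt{-1}}\int_\Gamma\frac{H(z)\,\dd z}{z^{N+1}} .
\]
We bound the contribution of each part of $\Gamma$ to both integrals.

On the arc $|1-z|=1/N$ we have $|z|^{-n}\le8$ for $0\le n\le N+1$. The binomial theorem gives $|z^N-1|\ge1-\sum_{k\ge2}1/k!>1/4$. This arc contributes at most $KMN^{-1-p/2}$.

On the segments $z=1+se^{\pm\pi\sqrt{-1}/3}$, $s\ge1/N$, we have $|z|\ge1+s/2$. Hence $|z|^N-1\ge\binom N3(s/2)^3\ge(Ns)^3/128$. They contribute at most $KM\int_{1/N}^\infty s^{p/2}(Ns)^{-3}\dd s\le KMN^{-1-p/2}$.

The arc $|z|=2$ contributes at most $KM2^{-N}$.
\end{proof}

From now on a prime denotes $\partial/\partial\tau$. Define
\[
u_\tau=\cosh(\mu\tau)+c\mu\sinh(\mu\tau),\qquad f_\tau=\frac{u'_\tau}{u_\tau},\qquad G_{s,\tau}=\frac{u_s}{u_\tau}=\exp\Big(-\int_s^\tau f_\nu\,\dd\nu\Big).
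\]
The function $u_\tau$ is entire in $z$ and satisfies $u''=\lambda u$, $u_0=1$, $u_0'=c\lambda$. Thus, as long as $u\neq0$,
\begin{equation}\label{eq:f}
f'=\lambda-f^2,\qquad f_0=c\lambda .
\end{equation}

\begin{prop}\label{prop:f}
The function $u_\tau$ has no zero in $\Delta$. On $\Delta$, for $0\le s\le\tau$,
\begin{gather}
|f_\tau|\le K|\mu|,\qquad|G_{s,\tau}|\le Ke^{-|\mu|(\tau-s)/2},\label{eq:f1}\\
|f_\tau-\mu|\le K|\mu|e^{-|\mu|\tau},\qquad|f'_\tau|+|f_\tau-\mu\tanh(\mu\tau)|\le K|\mu|^2 .\label{eq:f2}
\end{gather}
Furthermore,
\begin{equation}\label{eq:rep}
\varphi^n_t=[z^n]f_\tau,\qquad|\varphi^n_t|\le K(1+n)^{-3/2},\qquad\phi^j_t=\av{z^{-j}f_\tau}=\sum_{\ell\ge0}\varphi_t^{j+\ell N}
\end{equation}
for $n\ge0$ and $0\le j<N$.
\end{prop}

\begin{proof}
With $\beta=(1-c\mu)/(1+c\mu)$ and $q=e^{-2\mu\tau}$,
\[
u_\tau=\tfrac12(1+c\mu)e^{\mu\tau}(1+\beta q),\qquad f_\tau=\mu\,\frac{1-\beta q}{1+\beta q}.
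\]
Since $|\arg\mu|\le\pi/3$, both $\beta$ and $q$ stay in a fixed compact subset of $\{|w|<1\}\cup\{1\}$ as $z\in\Delta$ and $\tau\ge0$ vary. Hence $|1+\beta q|$ and $|1+q|$ are at least $1/K$. The bounds \eqref{eq:f1} and \eqref{eq:f2} follow. For the last one we use \eqref{eq:f}, $|1-\beta|\le2c|\mu|$ and $\tanh(\mu\tau)=(1-q)/(1+q)$.

By \eqref{eq:f}, the Taylor coefficients of $f$ solve the triangular system \eqref{eq:inf}, and its discrete Fourier coefficients solve \eqref{eq:open}. Uniqueness identifies them with $\varphi$ and $\phi$, as in \cite{FFI24}. The bound on $\varphi^n_t$ is Cauchy's estimate for $n<4$, and Proposition \ref{prop:quad} with $N=n$ and $p=1$ otherwise. The Taylor series therefore converges absolutely on $\mathbb U_N$. Averaging it term by term gives the last identity.
\end{proof}

The next expansion is a special case of the spectral representation of a Krein string; see \cite{SSV}. We give a direct proof.

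\begin{prop}\label{prop:poles}
For $\tau>0$ the zeros of $z\mapsto u_\tau(z)$ are the numbers $\rho_k$, and they decrease as $\tau$ increases. Moreover,
\begin{equation}\label{eq:spec}
\varphi^n_t=-\sum_{k\ge0}m_k\xi_k^2\rho_k^{-n-1}<0,\qquad n\ge1 .
\end{equation}
\end{prop}

\begin{proof}
If $u_\tau(z)=0$, then $\lambda\neq0$, and integrating $(\bar uu')'$ gives
\[
\int_0^\tau|u_s'|^2\dd s+\lambda\Big(c+\int_0^\tau|u_s|^2\dd s\Big)=0 .
\]
So $\lambda=-\xi^2$ for some $\xi>0$. For such $\lambda$ we have $u_\tau=\sqrt{1+c^2\xi^2}\,\cos(\tau\xi+\arctan(c\xi))$. The zeros are therefore the $\rho_k$, and they are simple.

As a function of $\lambda$, $u_\tau$ is entire of order $1/2$ and equals $1$ at $0$. Hadamard's theorem gives $u_\tau=\prod_k(1+\lambda/\xi_k^2)$. From \eqref{eq:xi} we get $\xi_k'=-m_k\xi_k/2<0$, $\xi_k\ge k\pi/\tau$ and $m_k\le2/\tau$. These bounds justify logarithmic differentiation in $\tau$ for $|z|\le1$, which gives
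\[
f_\tau=\sum_{k\ge0}\frac{m_k\lambda}{\lambda+\xi_k^2}=\sum_{k\ge0}m_k\Big(1-\frac{\xi_k^2}{\rho_k-z}\Big).
\]
Taking Taylor coefficients proves \eqref{eq:spec}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:open}}

(a) By \eqref{eq:rep} and \eqref{eq:spec},
\begin{equation}\label{eq:alias}
\varphi^j_t-\phi^j_t=\sum_{\ell\ge1}|\varphi_t^{j+\ell N}| .
\end{equation}
Summing the geometric series gives \eqref{eq:exact}. The ratio of the $k$-th term of \eqref{eq:exact} to the term $k=0$ is at most $m_k\xi_k^2(\rho_0/\rho_k)^N/(m_0\xi_0^2)$. The sum of these ratios over $k\ge1$ tends to $0$ by dominated convergence.

(b) The case $\tau=0$ is trivial, so let $\tau>0$ and put $\nu_k=(k+\frac12)\pi/\tau$. The function $\mu\tanh(\mu\tau)$ is $f_\tau$ for $c=0$, so its coefficients are given by \eqref{eq:spec}. Proposition \ref{prop:quad} with $p=2$ and \eqref{eq:f2} then give, for $n\ge4$,
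\[
|\varphi^n_t|=\frac2\tau\sum_{k\ge0}\nu_k^2(1+\nu_k^2)^{-n-1}+O(n^{-2}).
\]
For $x\ge0$ and $n\ge4$ we have $0\le x-n\log(1+x/n)\le x^2/(2n)$ and $(1+x/n)^n\ge(1+x/4)^4$. Therefore
\[
\big|(1+x/n)^{-n-1}-e^{-x}\big|\le\frac{x+x^2/2}{n\,(1+x/n)^n}\le\frac K{n(1+x)^2}.
\]
Taking $x=n\nu_k^2$, we see that replacing $(1+\nu_k^2)^{-n-1}$ by $e^{-n\nu_k^2}$ causes an error of at most
\[
\frac K{n^2\tau}\sum_{k\ge0}\frac1{1+n\nu_k^2}\le\frac K{n^2}\int_0^\infty\frac{\dd\nu}{1+n\nu^2}\le Kn^{-5/2}.
\]
Thus $|\varphi^n_t|=\frac2\tau\sum_k\nu_k^2e^{-n\nu_k^2}+O(n^{-2})$. Inserting this in \eqref{eq:alias} gives \eqref{eq:theta}, because $N\nu_k^2=\omega_k$ when $y=\tau/\sqrt N$.

(c) The identity and the bound follow from \eqref{eq:alias} and \eqref{eq:rep}. Since $f_\tau(1)=0$, the sum equals $\sum_{n<N}\varphi^n_t$. By \eqref{eq:f2} it tends to $[z^{N-1}](1-z)^{-1/2}$, which is given by \eqref{eq:cat}.

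The first convolution estimate is Proposition \ref{prop:quad} for $H=f_\tau^2$ and $p=2$. The same proposition for $H=f_\tau$ gives $\max_{i<N}|\phi^i_t-\varphi^i_t|\le KN^{-3/2}$. Both sequences have $\ell^1$ norm at most $K$, so $\sum_{i\le j}(\phi^i_t\phi_t^{j-i}-\varphi^i_t\varphi_t^{j-i})=O(N^{-3/2})$. Subtracting this from the first estimate gives the second.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:closed}}

\emph{Step 1: holomorphic extension.}
For symmetric $\Pi$ and $z,w\in\mathbb U_N$, put $P_\tau(z,w)=\sum_{h,k}\Pi^{hk}_tz^hw^k$ and $a_\tau(z)=\sum_k\psi^k_tz^k$. Then \eqref{eq:closed} is equivalent to
\begin{equation}\label{eq:P}
\begin{gathered}
P'(z,w)=\lambda(z)\lambda(w)+a(z)a(w)-\big(a(z)+a(w)\big)P(z,w),\\
a(z)=\av{P(z,\cdot)},\qquad P_0(z,w)=c\lambda(z)\lambda(w).
\end{gathered}
\end{equation}
Let $\Omega$ be either $\Delta_N$ or a closed disc centered at $0$ of radius greater than $1$. Let $\mathcal B$ be the Banach space, with the supremum norm, of continuous symmetric functions $P$ on $\Omega^2$ such that $P(z,\cdot)\in\mathcal A(\Omega)$ and $P(z,1)=0$ for all $z$. For $P\in\mathcal B$, symmetry gives $a\in\mathcal A(\Omega)$ and $a(1)=0$. The right side of \eqref{eq:P} is thus a continuous quadratic map from $\mathcal B$ to itself.

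Consequently \eqref{eq:P} has a unique maximal solution in $\mathcal B$, which continues as long as it stays bounded. Its restriction to $\mathbb U_N^2$ gives a solution of \eqref{eq:closed}. That solution is unique and real, because \eqref{eq:closed} is a polynomial differential equation with real data.

Define
\[
d=a-f,\qquad r=a'+a^2-\lambda,\qquad D(z,w)=P(z,w)-a(w),\qquad E_{s,\tau}=\exp\Big(-\int_s^\tau a_\nu\,\dd\nu\Big).
\]
Then $d(1)=r(1)=0$ and $\psi^j_t-\phi^j_t=\av{z^{-j}d_\tau}$. Averaging \eqref{eq:P} over $w\in\mathbb U_N$ gives $r(z)=-\av{a(\cdot)(P(z,\cdot)-a(z))}$. Since $P(z,\cdot)-a(z)$ has average zero, we may replace $a(\cdot)$ by $a(\cdot)-a(0)$. The function being averaged then vanishes at $w=0$, and we obtain
\begin{equation}\label{eq:r}
r(z)=-Q[H_z],\qquad H_z(w):=\big(a(w)-a(0)\big)\big(P(z,w)-a(z)\big).
\end{equation}
Direct substitution in \eqref{eq:f} and \eqref{eq:P} also gives
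\begin{align}
d'&=-(a+f)d+r,&d_0&=0,\label{eq:d}\\
D'(z,w)&=-\big(a(z)+a(w)\big)D(z,w)-z\lambda(w)-r(w),&D_0(z,w)&=-cz\lambda(w).\label{eq:D}
\end{align}

\medskip\noindent\emph{Step 2: bounds for all horizons.}
Take $\Omega=\Delta_N$. The function $\vartheta(\tau)=\sup_{\Delta_N^*}|d_\tau|/|\mu|$ is continuous on the interval of existence, and $\vartheta(0)=0$. Suppose that $\vartheta\le1/4$ on $[0,\tau_1]$. The constants below do not depend on $\tau_1$. By \eqref{eq:f1}, for $s\le\tau\le\tau_1$,
\begin{equation}\label{eq:aE}
|a_\tau|\le K|\mu|,\qquad|E_{s,\tau}|\le Ke^{-|\mu|(\tau-s)/4}.
\end{equation}
Variation of constants in \eqref{eq:P} gives, for $z\ne1$,
\begin{equation}\label{eq:Pb}
|P_\tau(z,w)|\le K|\mu(z)||\mu(w)|\Big(1+\int_0^\infty e^{-|\mu(z)|h/4}\dd h\Big)\le K|\mu(w)| ,
\end{equation}
while $P_\tau(1,w)=0$. Hence the function
\begin{equation}\label{eq:H}
H_z(w)-H_z(1)=\big(a(w)-a(0)\big)P(z,w)-a(z)a(w)
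\end{equation}
is bounded by $K|\mu(w)|$. Proposition \ref{prop:quad} and \eqref{eq:r} give $|r|\le KN^{-3/2}$. By \eqref{eq:d}, $d_\tau=\int_0^\tau E_{s,\tau}G_{s,\tau}r_s\,\dd s$. Since $|\mu|^2\ge1/N$ on $\Delta_N^*$, we have there
\begin{equation}\label{eq:db}
|r_\tau|\le KN^{-3/2},\qquad|d_\tau|\le KN^{-3/2}|\mu|^{-1}\le KN^{-1/2}|\mu| .
\end{equation}
Choose $N_0$ so that $KN_0^{-1/2}\le1/8$ for this last constant. For $N\ge N_0$, the bound $\vartheta\le1/4$ on $[0,\tau_1]$ then implies $\vartheta\le1/8$ on $[0,\tau_1]$. By continuity $\vartheta$ never reaches $1/4$. So $P$ stays bounded, the solution is global, and \eqref{eq:aE}--\eqref{eq:db} hold for all $\tau\ge0$.

\medskip\noindent\emph{Step 3: proof of {\rm(a)}.}
Put $\delta_\tau=\varphi^0_t-\phi^0_t=-Q[f_\tau]$, so that $\delta_0=0$. Propositions \ref{prop:quad} and \ref{prop:f} give
\[
|\delta'_\tau|\le KN^{-2},\qquad|\delta_\tau|\le K\min(N^{-3/2},\tau N^{-2}).
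\]
Using \eqref{eq:f2}, \eqref{eq:db} and $\tau|\mu|e^{-|\mu|\tau}\le1$, we deduce that
\begin{equation}\label{eq:freeze}
|\delta_\tau|\,\big(|f_\tau-\mu|+|a_\tau-\mu|\big)\le KN^{-2}\quad\text{on }\Delta_N .
\end{equation}

Fix $z\in\Delta^*_N$. By \eqref{eq:db}, $|r(w)|\le K|\mu(w)|^2$ on $\Delta_N$. Hence \eqref{eq:D} and \eqref{eq:aE} give $|D(z,w)|\le K|\mu(w)|^2/|\mu(z)|$. Rewrite \eqref{eq:H} as
\[
H_z(w)-H_z(1)=-\big(a(0)+a(z)\big)a(w)+\big\{a(w)^2+\big(a(w)-a(0)\big)D(z,w)\big\}.
\]
The term in braces is at most $K|\mu(w)|^2/|\mu(z)|$ in modulus. Proposition \ref{prop:quad} with $p=2$ therefore gives
\[
r(z)=\big(a(0)+a(z)\big)Q[a]+O(N^{-2}|\mu(z)|^{-1}).
\]
Also $Q[a]=-\delta+Q[d]=-\delta+O(N^{-2})$, by \eqref{eq:db} and Proposition \ref{prop:quad}. Applying \eqref{eq:freeze} at $z$ and at $0$, where $\mu=1$, we find
\begin{equation}\label{eq:r2}
r=-(1+\mu)\delta+O(N^{-2}|\mu|^{-1})\quad\text{on }\Delta^*_N .
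\end{equation}

Define $b=\frac12(1+\mu^{-1})$ on $\Delta_N^*$ and $b(1)=0$. By \eqref{eq:cat}, $[z^j]b=b_j$. Let $g=d+b\delta$. Then $g_0=0$ and $g(1)=0$. On $\Delta_N^*$, equations \eqref{eq:d}, \eqref{eq:freeze} and \eqref{eq:r2} give
\[
g'+(a+f)g=r+(1+\mu)\delta+b\big(\delta'+(a+f-2\mu)\delta\big)=O(N^{-2}|\mu|^{-1}).
\]
Variation of constants yields $|g|\le KN^{-2}/|1-z|$. At the $k$-th root of unity $|1-z|\ge4\min(k,N-k)/N$, so
\[
\av{|g|}\le KN^{-2}\log N,\qquad\av{|g|^2}\le KN^{-3}.
\]
Proposition \ref{prop:quad} with $p=-1$ gives $\av{z^{-j}b}=b_j+O(N^{-1/2})$. Consequently
\[
\phi^j_t-\psi^j_t=b_j\delta_\tau+O(N^{-2})-\av{z^{-j}g_\tau},
\]
which proves the first part of \eqref{eq:gap}. For the second part, sum over $j$. We have $\sum_{j<N}b_j\le K\sqrt N$, and Parseval's identity gives $\sum_{j<N}|\av{z^{-j}g}|\le(N\av{|g|^2})^{1/2}\le K/N$.

\medskip\noindent\emph{Step 4: proof of {\rm(b)}.}
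Fix $\tau>0$ and $1<\rho<\rho_0$, and take $\Omega=\{|z|\le\rho\}$. In this step constants may also depend on $\tau$ and $\rho$, and $\|\cdot\|$ is the supremum norm on $\Omega$. By Proposition \ref{prop:poles}, $f_s\in\mathcal A(\Omega)$ and $\|f_s\|\le K$ for $0\le s\le\tau$. For $H\in\mathcal A(\Omega)$, Cauchy's estimates give
\[
|Q[H]|=\Big|\sum_{\ell\ge1}[z^{\ell N}]H\Big|\le K\rho^{-N}\|H\| .
\]
As long as $\|d\|\le1$, equation \eqref{eq:P} gives $|P|\le K$. Then \eqref{eq:r} and \eqref{eq:d} give $\|r\|+\|d\|\le K\rho^{-N}$. By continuity, for large $N$ the solution exists and satisfies these bounds on all of $[0,\tau]$. With Proposition \ref{prop:open}(a), this shows
\begin{equation}\label{eq:exp}
\max_{j<N}|\varphi^j_t-\psi^j_t|\le K\rho^{-N}.
\end{equation}

At $z=0$, equation \eqref{eq:D} gives $\|D(0,\cdot)\|\le K\rho^{-N}$. Hence $\|H_0-(f-f(0))^2\|\le K\rho^{-N}$. By \eqref{eq:f}, $Q[f^2]=\delta'$. Therefore \eqref{eq:r} gives
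\[
r(0)=-\delta'-2f(0)\delta+O(\rho^{-2N}),
\]
and \eqref{eq:d} becomes
\[
(d(0)+\delta)'=-2f(0)\,(d(0)+\delta)+O(\rho^{-2N}),
\]
with zero initial value. It follows that
\[
\psi^0_t-\phi^0_t=d_\tau(0)+Q[d_\tau]=-\delta_\tau+O(\rho^{-2N}).
\]
Choose $\rho$ with $\rho^2>\rho_0$. By Proposition \ref{prop:open}(a) the remainder is then $o(\delta_\tau)$, so $\varphi^0_t-\psi^0_t\sim2\delta_\tau$. This proves the second limit and the lower bound in the first. Letting $\rho\uparrow\rho_0$ in \eqref{eq:exp} proves the upper bound.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}

The quantity $\Theta(y,0)$ is the midpoint Riemann sum, with mesh $\pi/y$, for
\[
\frac2\pi\int_0^\infty\frac{\nu^2\,\dd\nu}{e^{\nu^2}-1}=\frac{\zeta(3/2)}{2\sqrt\pi}.
\]
The integrand is decreasing. So the sum is at most twice the integral, and it tends to the integral as $y\to\infty$. This gives the bounds on $\Theta^*$.

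Since $0\le\Theta(y,x)\le\Theta(y,0)$, the open-loop statement follows from \eqref{eq:theta}. Adding \eqref{eq:theta} and \eqref{eq:gap} gives, with $y=\tau/\sqrt N$,
\[
\varphi^j_t-\psi^j_t=N^{-3/2}\big(\Theta(y,j/N)+b_j\Theta(y,0)\big)+O(N^{-2}\log N).
\]
As $0<b_j\le b_0=1$, the bracket is nonnegative and has its maximum $2\Theta(y,0)$ at $j=0$.
\hfill$\square$

\medskip

We now turn to the equilibrium processes. Let $(X_t,\alpha_t)$ be the state and control of player $0$ on the chain, and let $(X^{(N)}_t,\alpha^{(N)}_t)$ be those of player $0$ on the ring. Players $0,\dots,N-1$ have the same initial states and Brownian motions in the two games.

\begin{cor}\label{cor:nash}
For the open-loop equilibrium, and for the closed-loop equilibrium when $N\ge N_0$, we have for all $0\le t\le T<\infty$
\[
\mathbb E|\alpha^{(N)}_t-\alpha_t|^2\le KN^{-3/2},\qquad
\Big|\,\mathbb E|X^{(N)}_t-X_t|^2-\frac{\sigma^2t}N\Big|\le KN^{-1/2},
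\]
where $K$ depends only on $c,\sigma,v$. The order $N^{-3/2}$ cannot be improved. Along any sequence $t_N\le T_N$, the mean square error of the state tends to $0$ if and only if $t_N=o(N)$.
\end{cor}

\begin{proof}
For a function $H$ on $\mathbb U_N$ and $F\in\mathcal A(\Delta)$, put
\[
\mathcal D(H,F)=\sum_{j<N}\big|\av{z^{-j}H}-[z^j]F\big|^2+\sum_{n\ge N}\big|[z^n]F\big|^2 .
\]
If $|F-F(1)|\le M|\mu|^p$ on $\Delta\setminus\{1\}$ with $p\in\{0,1\}$, then Parseval's identity and Proposition \ref{prop:quad} give
\begin{equation}\label{eq:DD}
\mathcal D(H,F)\le2\av{|H-F|^2}+KM^2N^{-1-p}.
\end{equation}
To treat both equilibria together, put $a=f$ and $E=G$ in the open-loop case. Abbreviate $G_h=G_{\tau,\tau+h}$ and $E_h=E_{\tau,\tau+h}$. Solving the linear state equations gives
\[
X_t=\sum_{n\ge0}\Big(([z^n]G_t)X_0^n+\sigma\int_0^t[z^n]G_{t-s}\,\dd W^n_s\Big).
\]
The same formula holds for $X^{(N)}_t$, with coefficients $\av{z^{-n}E_h}$ and $n<N$. For the controls, replace $G_h$ and $E_h$ by $-f_\tau G_h$ and $-a_\tau E_h$. By It\^o's isometry, each mean square error equals
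\begin{equation}\label{eq:ito}
v\,\mathcal D_t+\sigma^2\int_0^t\mathcal D_h\,\dd h,
\end{equation}
where $\mathcal D_h=\mathcal D(E_h,G_h)$ for the states and $\mathcal D_h=\mathcal D(a_\tau E_h,f_\tau G_h)$ for the controls. We have $E_h=G_h\exp(-\int_\tau^{\tau+h}d_s\,\dd s)$ and $|d_s|\le|\mu|/4$. Using $|e^x-1|\le|x|e^{|x|}$, \eqref{eq:f1} and \eqref{eq:db}, we get on $\Delta_N^*$
\begin{equation}\label{eq:EG}
|E_h-G_h|\le KN^{-3/2}h|\mu|^{-1}e^{-|\mu|h/4}\le KN^{-3/2}|\mu|^{-2}e^{-|\mu|h/8}.
\end{equation}

\emph{Controls.} By \eqref{eq:f1}, $|f_\tau G_h|\le K\min(|\mu|,1/h)$ on $\Delta$. By \eqref{eq:aE}, \eqref{eq:db} and \eqref{eq:EG},
\[
|a_\tau E_h-f_\tau G_h|\le K\min(N^{-1},N^{-1/2}h^{-1})\quad\text{on }\mathbb U_N .
\]
So \eqref{eq:DD} gives $\mathcal D_h\le K\min(N^{-2},N^{-1}h^{-2})$, and \eqref{eq:ito} is at most $KN^{-3/2}$.

For sharpness, note that $|G_h-1|\le Kh|\mu|$ by \eqref{eq:f1}. Hence $[z^n](f_\tau G_h)=\varphi^n_t+O(hn^{-2})$. Take $t=\sqrt N$. By \eqref{eq:f2} and \eqref{eq:cat}, we can choose $\tau$ so large that $|\varphi^n_t|\ge N^{-3/2}/K$ for $N\le n\le2N$. Then $\mathcal D_h\ge N^{-2}/K$ for all $h$ up to a small fixed multiple of $\sqrt N$. Thus \eqref{eq:ito} is at least $N^{-3/2}/K$.

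\emph{States.} By \eqref{eq:DD} with $p=0$ and \eqref{eq:EG}, $\mathcal D_h\le K/N$. Since $E_h(1)=1$, we may write $E_h=\mathbf 1_{\{z=1\}}+E_h^\circ$ with $E_h^\circ(1)=0$. Expanding the squares gives
\[
\mathcal D_h-\frac1N=\av{|E^\circ_h|^2}+\sum_{n\ge0}|[z^n]G_h|^2-2\sum_{j<N}\Big(\frac1N+\av{z^{-j}E_h^\circ}\Big)[z^j]G_h .
\]
At $z=e^{\theta\sqrt{-1}}$ with $|\theta|\le\pi$ we have $|\mu|^2\ge2|\theta|/\pi$. By \eqref{eq:f1} and \eqref{eq:aE}, each of $\av{|E_h^\circ|^2}$, $\sum_n|[z^n]G_h|^2$ and $\sup_n|[z^n]G_h|$ is therefore at most $K\int_0^\infty e^{-h\sqrt\theta/8}\dd\theta\le K/h^2$. With the Cauchy--Schwarz inequality we conclude that $|\mathcal D_h-1/N|\le K\min(1/N,1/h^2)$. Inserting this in \eqref{eq:ito} completes the proof.
\end{proof}

\section{Appendix}
\subsection{Matrix Riccati equation on a general network}

Let $V$ be a countable set. We work in the Banach algebra of real $V\times V$ matrices with finite norm $\|A\|=\sup_i\sum_j|A(i,j)|$. A \emph{network} is a norm-continuous family $(A_t)_{0\le t\le T}$ together with a matrix $B$, such that $\|A_t\|\le1$ and $\|B\|\le1$. Its Riccati equation is
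\begin{equation}\label{eq:mat}
\dot\Phi_t=\Phi_t^2-(I-A_t),\qquad\Phi_T=c(I-B).
\end{equation}
For example, suppose that player $i$ has running state cost $\frac12\varepsilon_i(x^i-\sum_{j\ne i}p_{ij}x^j)^2$, with $0\le\varepsilon_i\le1$ and $\sum_j|p_{ij}|\le1$, and a terminal cost of the same type with weight at most $c$. The equation for the open-loop feedback $-\Phi_tX_t$ then has the form \eqref{eq:mat}. We assume no symmetry, sign condition, commutativity or bound on the degrees.

Draw an edge $i\to j$ if $B(i,j)\ne0$ or if $A_t(i,j)\ne0$ for some $t$. Let $\operatorname{dist}$ be the resulting directed distance.

\begin{prop}\label{prop:net}
For every network, \eqref{eq:mat} has a unique solution on $[0,T]$. Let $o\in V$ and let $R\ge3$ be an integer. Suppose that a second network $(\tilde A,\tilde B)$ has the same $i$-th rows as $(A,B)$ whenever $\operatorname{dist}(o,i)<R$. Then
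\begin{equation}\label{eq:loc}
\sum_{j\in V}|\Phi_t(o,j)-\tilde\Phi_t(o,j)|\le2\sum_{n>R}|\varphi^n_t|\le KR^{-1/2}.
\end{equation}
For the chain and the ring of $R+1$ players, the first inequality is an equality for all $t$, $T$ and $c$.
\end{prop}

\begin{proof}
We use Cauchy's method of majorants. Put $\kappa(t,s)=\exp(-2\int_t^s\varphi^0_\nu\,\dd\nu)$, and define $\Phi^{(0)}_t=\varphi^0_tI$ and
\begin{align*}
\Phi^{(1)}_t&=-c\,\kappa(t,T)B-\int_t^T\kappa(t,s)A_s\,\dd s,\\
\Phi^{(n)}_t&=-\int_t^T\kappa(t,s)\sum_{k=1}^{n-1}\Phi^{(k)}_s\Phi^{(n-k)}_s\,\dd s,\qquad n\ge2 .
\end{align*}
By \eqref{eq:inf}, the functions $\varphi^n$ satisfy the same recursion with $A=B=1$. Since $\kappa>0$, induction gives $\|\Phi^{(n)}_t\|\le-\varphi^n_t$ for $n\ge1$. By \eqref{eq:rep}, the series $\Phi=\sum_n\Phi^{(n)}$ and the series of derivatives converge absolutely and uniformly. The sum solves \eqref{eq:mat}. It is the only solution, because the equation is locally Lipschitz.

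By induction, row $i$ of $\Phi^{(n)}$ is supported on $\{j:\operatorname{dist}(i,j)\le n\}$. We claim that it equals row $i$ of $\tilde\Phi^{(n)}$ whenever $\operatorname{dist}(o,i)+n\le R$. This is clear for $n\le1$. For $n\ge2$, row $i$ of $\Phi^{(k)}\Phi^{(n-k)}$ involves only row $i$ of $\Phi^{(k)}$ and those rows $j$ of $\Phi^{(n-k)}$ with $\operatorname{dist}(o,j)\le\operatorname{dist}(o,i)+k$. The induction hypothesis applies to all of these rows, which proves the claim. The terms $n\le R$ therefore cancel in row $o$ of $\Phi-\tilde\Phi$, and \eqref{eq:loc} follows.

Finally, let $V=\mathbb N_0$, $o=0$ and $N=R+1$. Let $A_t=B$ be the shift $i\to i+1$. Obtain $\tilde A_t=\tilde B$ by redirecting the edge $N-1\to N$ to $0$. Row $0$ of $\Phi_t$ is $(\varphi^n_t)_{n\ge0}$, and row $0$ of $\tilde\Phi_t$ is $(\phi^0_t,\dots,\phi^{N-1}_t,0,\dots)$. By Proposition \ref{prop:open}(c), their $\ell^1$ distance is $2\sum_{n\ge N}|\varphi^n_t|$.
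\end{proof}

\end{document}
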